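\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\diag}{\operatorname{diag}}

\title{An Elementary Proof of the $L_\infty$ Convergence\\ of Eigenvectors in DCBM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods detect communities from the entries of the leading eigenvectors of an adjacency matrix. A theorem of Liu, Hou, Yao, Bai, Hu and Zheng states that these eigenvectors converge almost surely at the rate $o(n^{-1}\log n)$ in the $l_\infty$ norm. It covers the stochastic block model (BM), its degree corrected version (DCBM), and a weighted model with only a fourth moment condition, and it allows multiple eigenvalues. Their proof rests on a variant of the Bai--Yin theorem on the norm of a Wigner matrix. We give a short proof that needs no random matrix theory. It consists of one exponential moment, one fourth moment and a few lines of linear algebra. It also improves the rate to $O(n^{-1}\sqrt{\log n})$, which is the optimal order.
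\end{abstract}

\noindent\emph{MSC:} Primary 62H30; secondary 60B20, 15A42.\\
\emph{Keywords:} community detection, degree corrected block model, eigenvector perturbation, heavy tails.

\section{Introduction}

Many networks divide into groups of nodes that connect in similar ways, and community detection is the task of recovering these groups from the edges. The standard models for it are the stochastic block model \cite{HLL} and the degree corrected block model \cite{KN}. In both, the adjacency matrix $A$ is the sum of a low rank population matrix and a noise matrix $B$. Spectral clustering exploits this by grouping the nodes according to their coordinates in the leading eigenvectors of $A$.

Bounds on the eigenvectors in the Euclidean norm \cite{RCY,LR,Jin} control the proportion of misplaced nodes. A statement about every node calls for the $l_\infty$ norm, and several methods provide one. Eldridge, Belkin and Wang \cite{EBW} and Cape, Tang and Priebe \cite{CTPb} expand the eigenvectors in powers of $B$. Abbe, Fan, Wang and Zhong \cite{AFWZ} use a leave-one-out argument; see \cite{LWW} for recent work on heterogeneous noise. These methods reach sparse graphs, which we do not consider, and rely on strong concentration of the noise. Deterministic row-wise bounds were given by Cape, Tang and Priebe \cite{CTPa}, Damle and Sun \cite{DS} and Pensky \cite{Pen}, the last with corollaries for heavy tails.

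Our subject is Theorem 3.1 of Liu et al.\ \cite{Liu}. It gives the almost sure rate $o(n^{-1}\log n)$ for dense networks whose edge weights need only be dominated by a variable with a finite fourth moment. Its proof combines a truncation at level $o(\sqrt n)$ and Bernstein's inequality with the almost sure bound $\|B\|=O(\sqrt n)$. This last bound is the hard part. It is obtained by adapting the combinatorial proof of Bai and Yin \cite{BY} to entries that are not identically distributed.

In this paper we remove that ingredient. It is enough to know that $\|B\|$ is a small multiple of $n$, that the rows of $B$ have length $O(\sqrt n)$, and that $B$ acts mildly on $K$ fixed vectors, where $K$ is the number of communities. One exponential moment gives the last two facts together, and a fourth moment computation then gives the first. The perturbation step is closest to the inequality of Damle and Sun \cite{DS}, who use the Newton--Kantorovich theorem. In our setting it follows directly from the eigenvalue equation. The whole proof quotes only the spectral theorem, the Borel--Cantelli lemma and the inequalities of Cauchy--Schwarz, Markov and Weyl.

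The paper is arranged as follows. Section 2 describes the three models. Section 3 states two lemmas and the convergence theorem. Section 4 gives two examples that mark the limits of the theorem. The lemmas and the theorem are proved in the Appendix.

\emph{Notations.} A vector $x$ has components $x(i)$, Euclidean norm $\|x\|$ and maximum norm $\|x\|_\infty$. A matrix $Y$ has transpose $Y'$, spectral norm $\|Y\|$ and Frobenius norm $\|Y\|_F$. We write $\|Y\|_\infty$ for its largest absolute row sum and $\|Y\|_{2\to\infty}$ for the largest Euclidean norm of a row. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

\section{Models}

We use the models of \cite{Liu}. Node $i\in\{1,\dots,n\}$ has a label $g(i)\in\{1,\dots,K\}$ and a heterogeneity parameter $\theta(i)$. Let $\theta_k\in\mathbb R^n$ agree with $\theta$ on the $k$th community and vanish elsewhere. Given a symmetric $K\times K$ matrix $P=(p_{km})$, the population matrix is
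\[
\Omega=\big(\theta(i)\theta(j)p_{g(i)g(j)}\big)_{i,j\le n}=\sum_{k,m=1}^Kp_{km}\theta_k\theta_m'.
\]
This is the matrix with $K$ nonzero eigenvalues that is written $\E(A)$ in \cite{Liu}.

\begin{ass}\label{a1}
$K$ and $P$ are fixed, $P$ is nonsingular, and for large $n$ every community has at least $cn$ nodes.
\end{ass}

\begin{ass}\label{a2}
$A$ is symmetric and $A(i,i)=1$. The variables $A(i,j)$, $i<j$, are independent with means $\Omega(i,j)$.
\end{ass}

Any uniformly bounded diagonal would serve equally well.

\subsection{Stochastic Block Model}

\begin{ass}\label{a3}
All $\theta(i)$ equal $1$, and the $A(i,j)$, $i<j$, are Bernoulli variables.
\end{ass}

\subsection{Degree Corrected Stochastic Block Model}

\begin{ass}\label{a4}
All $\theta(i)$ lie in $(0,1)$, and the $A(i,j)$, $i<j$, are Bernoulli variables.
\end{ass}

\begin{ass}\label{a5}
For each $k$, the ratio $\|\theta_k\|^2/n$ has a finite positive limit.
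\end{ass}

\subsection{A weighted model extending the DCBM}

This model keeps Assumption \ref{a5}, allows real edge weights, and imposes no upper bound on $\theta(i)$.

\begin{ass}\label{a6}
$A(i,j)=x_{ij}$ for $i<j\le n$, where $x_{ij}$, $g(i)$ and $\theta(i)$ do not depend on $n$. For some constant $M$ and some random variable $X$ with $\E X^4<\infty$,
\[
\Pp(|x_{ij}|>y)\le M\,\Pp(|X|>y)\qquad\text{for all }y>0\text{ and }i<j.
\]
\end{ass}

\begin{rmk}
The weights thus come from a single infinite array, as in the proof of Lemma 3.2 of \cite{Liu}. Section 4.2 shows that this cannot be dropped. In the two Bernoulli models, the joint law of the networks of different sizes is arbitrary. If $\theta$ is random, the assumptions and results are read conditionally on $\theta$.
\end{rmk}

In all three models $\|\theta_k\|^2\ge cn$ for large $n$. Put $f_k=\theta_k/\|\theta_k\|$ and $\beta_k=\|\theta_k\|^2/\|\theta\|^2$. Then $F=(f_1,\dots,f_K)$ has orthonormal columns, and
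\begin{equation}\label{pop}
\Omega=\|\theta\|^2FP^*F',\qquad P^*=\big(p_{km}\sqrt{\beta_k\beta_m}\big)_{k,m\le K}.
\end{equation}
So the nonzero eigenvalues of $\Omega$ are those of $P^*$ multiplied by $\|\theta\|^2$.

\section{Estimation of the noise matrix and $L_\infty$ convergence of eigenvectors}

Write $A=\Omega+B$. The first lemma supplies the three estimates on $B$ described in the Introduction.

\begin{lem}\label{noise}
Fix $\sigma\ge1$, $\varepsilon>0$ and $K$. Let $B=(b_{ij})$ be an $n\times n$ symmetric random matrix whose entries above the diagonal are independent, with $\E b_{ij}=0$ and $\E b_{ij}^4\le\sigma^4$. Let $u_1,\dots,u_K\in[-1,1]^n$ be deterministic. Then on the event
\[
E_n=\Big\{\max_{i,j\le n}|b_{ij}|\le\sqrt n\Big\},
\]
apart from a subset of probability at most $Cn^{-2}$, we have
\begin{equation}\label{three}
\|B\|_{2\to\infty}\le C\sqrt n,\qquad \max_k\|Bu_k\|_\infty\le C\sqrt{n\log n},\qquad \|B\|\le\varepsilon n.
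\end{equation}
Here $C$ depends only on $\sigma$, $\varepsilon$ and $K$.
\end{lem}

\begin{rmk}
Taking exponential moments after truncation is the classical method of Fuk and Nagaev \cite{FN}. We place the squared length of a row in the same exponent as the linear form, so that one computation yields the first two bounds. The third comes from the Frobenius norm of $B^2$, a device familiar from the counting of four-cycles in quasi-random graphs \cite{CGW}.
\end{rmk}

The second lemma is deterministic. It concerns one eigenvector of $A$ at a time, so multiple eigenvalues need no separate treatment.

\begin{lem}\label{det}
Let $\Omega$ and $B$ be real symmetric $n\times n$ matrices, and suppose that
\begin{equation}\label{flat}
\|z\|_\infty\le\mu n^{-1/2}\|z\|\qquad\text{for every $z$ in the range of $\Omega$}.
\end{equation}
Let $(\Omega+B)\eta=l\eta$, and let $v$ be the orthogonal projection of $\eta$ on the eigenspace of $\Omega$ for an eigenvalue $\gamma\ne0$. Suppose that $l$ is at distance at least $d>0$ from $0$ and from every eigenvalue of $\Omega$ other than $\gamma$, and that $\|B\|\le d/2$. Then
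\[
\|\eta-v\|_\infty\le\frac{1+2\mu}{d}\Big(1+\frac{2\sqrt n\,\|B\|_{2\to\infty}}{d}\Big)\|Bv\|_\infty .
\]
\end{lem}

\begin{rmk}
Inequalities of this type are known. Bounding the remainder by a row norm of $B$ times a Euclidean error appears in \cite[Theorem 3.7]{CTPa}. Measuring that error by the action of $B$ on the population eigenspace, rather than by $\|B\|$, appears in \cite[Theorem 3.1]{DS}. What we add is a short derivation. Its first step is the one-vector case of the Davis--Kahan argument \cite{DK}.
\end{rmk}

Let $\lambda_1\ge\dots\ge\lambda_n$ and $l_1\ge\dots\ge l_n$ be the eigenvalues of $\Omega$ and $A$, with orthonormal eigenvectors $q_i$ and $\eta_i$, respectively. Let $\gamma_1,\dots,\gamma_s$ be the distinct nonzero eigenvalues of $\Omega$, and define
\[
Q_t=(q_i:\lambda_i=\gamma_t),\qquad U_t=(\eta_i:\lambda_i=\gamma_t),\qquad T_t=Q_t'U_t .
\]

\begin{thm}[$L_\infty$ convergence of eigenvectors]\label{main}
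Let Assumptions \ref{a1} and \ref{a2} hold. Let $A$ follow the BM (Assumption \ref{a3}), the DCBM (Assumptions \ref{a4}, \ref{a5}) or the weighted model (Assumptions \ref{a5}, \ref{a6}). Suppose that distinct eigenvalues of $P^*$ differ by at least a positive constant. Then there is a constant $C$ such that, almost surely, for all large $n$,
\[
\max_{1\le t\le s}\|U_t-Q_tT_t\|_\infty\le C\,\frac{\sqrt{\log n}}{n}.
\]
In particular, $\|U_t-Q_tT_t\|_\infty=o_{a.s.}(n^{-1}\log n)$ for $t=1,\dots,s$.
\end{thm}

\begin{cor}\label{cor}
Suppose in addition that the nonzero eigenvalues of $\Omega$ are simple, and choose signs so that $q_i'\eta_i\ge0$. Then
\[
\max_{i:\lambda_i\ne0}\|\eta_i-q_i\|_\infty=O_{a.s.}\big(n^{-1}\sqrt{\log n}\big).
\]
\end{cor}

The theorem is obtained by inserting Lemma \ref{noise} into Lemma \ref{det}. The gap $d$ is of order $n$, so the factor containing $\|B\|_{2\to\infty}$ is bounded. The vector $v$ is random, but it lies in the span of the fixed vectors $f_1,\dots,f_K$, so $\|Bv\|_\infty=O(\sqrt{\log n})$. Two remarks at the end of the Appendix reconcile our conventions on the order of the eigenvalues and on the diagonal with those of \cite{Liu}.

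\section{Examples}

Neither example is used in the proof of Theorem \ref{main}. In both, $K=1$ and $\theta\equiv1$, so $Q_1T_1$ is a constant vector. We write $(l,\eta)$ for the leading eigenpair of $A$, and $w=\eta-Q_1T_1$.

\subsection{The rate is optimal}

Take the BM with $p_{11}=1/2$, and let $r_i$ be the $i$th row sum of $A$. Since $(A-lI)Q_1T_1=-(A-lI)w$ and $\|A-lI\|_\infty\le2n$,
\[
2n\|w\|_\infty\ge\frac{|T_1|}{\sqrt n}\max_i|r_i-l|\ge\frac{|T_1|}{2\sqrt n}\Big(\max_ir_i-\min_ir_i\Big).
\]
The largest and smallest degrees of this random graph are $n/2\pm(1+o_P(1))\sqrt{(n\log n)/2}$ \cite[Chapter 3]{Bol}. Also $T_1^2=1-\|w\|^2\to1$ by Theorem \ref{main}. Hence $\|w\|_\infty\ge\sqrt{\log n}/(3n)$ with probability tending to one.

\subsection{The weights cannot be redrawn for each $n$}

Take $p_{11}=1$. Independently for all $n$ and $i<j\le n$, let $b_{ij}=\pm n^{3/5}$ with probability $n^{-3}/2$ each, and $b_{ij}=0$ otherwise. Then $\Pp(|b_{ij}|>y)\le y^{-5}$, so the tail condition of Assumption \ref{a6} holds.

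The event that exactly one $b_{ij}$ with $i<j$ is nonzero, and that it is positive, has probability asymptotic to $1/(4n)$. By the second Borel--Cantelli lemma it occurs for infinitely many $n$, almost surely. On this event $n\le l\le2n$, and we may take $\eta$ positive. By symmetry $\eta(i)=\eta(j)$, and the eigenvalue equation gives
\[
l\big(\eta(i)-\eta(k)\big)=n^{3/5}\eta(i),\qquad k\ne i,j.
\]
So $\eta(i)$ is the largest component, and is at least $n^{-1/2}$. It follows that $\|w\|_\infty\ge(\eta(i)-\eta(k))/2\ge n^{-9/10}/4$ infinitely often, and even the rate $o_{a.s.}(n^{-1}\log n)$ fails.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{noise}]
We may assume that $n$ is large. Let $W$ be $B$ with its diagonal set to zero, and let $W_i$ be the $i$th row of $W$. On $E_n$, restoring the diagonal changes each of the three norms in \eqref{three} by at most $\sqrt n$, so it suffices to estimate $W$.

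\emph{The first two bounds.} For $|a|\le1$ and $x^2\le(\log n)/6$ we have
\begin{equation}\label{scalar}
e^{ax+x^2}\le1+ax+4x^2+16\sqrt n\,x^4 .
\end{equation}
Indeed, put $y=ax+x^2$. If $|x|\le1/2$, then $|y|\le3|x|/2<1$, so $e^y\le1+y+y^2\le1+ax+4x^2$. If $|x|>1/2$, then $e^y\le e^{3x^2}\le\sqrt n\le16\sqrt n\,x^4$, while $1+ax+4x^2$ is positive for every real $x$.

Let $\tau=\sqrt{(\log n)/(6n)}$ and $\kappa=4\sigma^4$, and apply \eqref{scalar} to $x=\tau b_{ij}$, $i\ne j$. The right side of \eqref{scalar} is always positive, $\E b_{ij}=0$, and $\sqrt n\,\tau^2\le1$. Therefore
\[
\E\Big[e^{a\tau b_{ij}+\tau^2b_{ij}^2}\,\mathbf 1_{\{|b_{ij}|\le\sqrt n\}}\Big]
\le1+4\sigma^2\tau^2+16\sqrt n\,\sigma^4\tau^4\le1+20\sigma^4\tau^2\le n^{\kappa/n}.
\]
The entries of $W_i$ are independent. Taking $a=\pm u_k(j)$ and multiplying over $j\ne i$ gives
\[
\E\Big[\exp\big(\pm\tau(Wu_k)(i)+\tau^2\|W_i\|^2\big)\mathbf 1_{E_n}\Big]\le n^{\kappa}.
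\]
Apply Markov's inequality for each of the $2Kn$ choices of sign, $k$ and $i$. On $E_n$, apart from a subset of probability at most $2Kn^{-2}$,
\[
\tau|(Wu_k)(i)|+\tau^2\|W_i\|^2\le(\kappa+3)\log n\qquad\text{for all $i$ and $k$}.
\]
Both terms on the left are nonnegative, so $\|W_i\|^2\le Cn$ and $\|Wu_k\|_\infty\le C\sqrt{n\log n}$.

\emph{The third bound.} Write $W^2=\diag(\|W_1\|^2,\dots,\|W_n\|^2)+H$, where $H=(h_{im})$ has zero diagonal. For $i\ne m$, the entry $h_{im}=\sum_{j\ne i,m}b_{ij}b_{jm}$ is a sum of independent centered variables, each with fourth moment at most $\sigma^8$. Hence $\E h_{im}^4\le n\sigma^8+3n(n-1)\sigma^8\le3\sigma^8n^2$, and by Cauchy--Schwarz,
\[
\E\|H\|_F^4\le n^2\sum_{i\ne m}\E h_{im}^4\le3\sigma^8n^6 .
\]
By Markov's inequality, $\|H\|_F\le\varepsilon^2n^2/2$ except with probability $Cn^{-2}$. Together with the bound on the rows, this gives $\|W\|^2=\|W^2\|\le Cn+\varepsilon^2n^2/2$. So $\|B\|\le\|W\|+\sqrt n\le\varepsilon n$ for large $n$.
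\end{proof}

\begin{proof}[Proof of Lemma \ref{det}]
Put $w=\eta-v$, the component of $\eta$ in the other eigenspaces of $\Omega$. Expanding the equation $(lI-\Omega)\eta=B\eta$ in an orthonormal eigenbasis of $\Omega$ gives
\begin{equation}\label{l2}
d\|w\|\le\|B\eta\| .
\end{equation}
Since $\|B\eta\|\le\|Bv\|+d\|w\|/2$, we obtain $d\|w\|\le2\|Bv\|\le2\sqrt n\,\|Bv\|_\infty$. By Cauchy--Schwarz in each row,
\begin{equation}\label{linf}
\|B\eta\|_\infty\le\|Bv\|_\infty+\|B\|_{2\to\infty}\|w\|\le\Big(1+\frac{2\sqrt n\,\|B\|_{2\to\infty}}{d}\Big)\|Bv\|_\infty .
\end{equation}
The vector $z=w-B\eta/l$ equals $\Omega\eta/l-v$, so it lies in the range of $\Omega$. By \eqref{l2} and $|l|\ge d$, we have $\|z\|\le2\|B\eta\|/d\le2\sqrt n\,\|B\eta\|_\infty/d$. Now \eqref{flat} gives
\[
\|w\|_\infty\le\|z\|_\infty+\frac{\|B\eta\|_\infty}{d}\le\frac{1+2\mu}{d}\,\|B\eta\|_\infty ,
\]
and the lemma follows from \eqref{linf}.
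\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first check that $\E b_{ij}^4$ and $\theta(i)$ are uniformly bounded, and that almost surely $E_n$ holds for all large $n$. This is immediate in the two Bernoulli models.

In the weighted model, integrating the tail condition gives $\E x_{ij}^4\le M\E X^4$. This bounds both $\E b_{ij}^4$ and $|\Omega(i,j)|$ for $i\ne j$. For each $k$, the $k$th row of $P$ is nonzero, so we can fix a node $j$ with $\theta(j)p_{kg(j)}\ne0$. Then $\theta(i)=\Omega(i,j)/(\theta(j)p_{kg(j)})$ is bounded over the nodes $i\ne j$ of community $k$. Thus $\theta$ is bounded, and so are all entries of $\Omega$. Finally,
\[
\sum_{i<j}\Pp\big(|x_{ij}|>\sqrt j/2\big)\le M\sum_{j\ge1}j\,\Pp(4X^2>j)\le16M\,\E X^4<\infty .
\]
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Then $\max_{i,j\le n}|b_{ij}|\le\sqrt n/2+O(1)$, so $E_n$ holds for all large $n$.

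From now on the three models are treated together, and $n$ is large. Since $\theta$ is bounded and $\|\theta_k\|^2\ge cn$, we have $\|f_k\|_\infty\le\mu n^{-1/2}$ for a constant $\mu$. The $f_k$ have disjoint supports and span the range of $\Omega$, so \eqref{flat} holds. The eigenvalues of $P^*$ have modulus at least $\min_k\beta_k/\|P^{-1}\|\ge c$. By \eqref{pop} and the gap hypothesis, there is therefore an $\varepsilon>0$ such that the distinct eigenvalues of $\Omega$, zero included, are at least $3\varepsilon n$ apart.

Apply Lemma \ref{noise} with this $\varepsilon$ and $u_k=\sqrt n\,f_k/\mu$. As $\sum n^{-2}<\infty$, almost surely \eqref{three} holds for all large $n$. Fix such an $n$ and a column $\eta_i$ of $U_t$. Weyl's inequality gives
\[
|l_i-\gamma_t|=|l_i-\lambda_i|\le\|B\|\le\varepsilon n,
\]
so Lemma \ref{det} applies with $\gamma=\gamma_t$, $d=2\varepsilon n$ and $v=Q_tQ_t'\eta_i$. The vector $v$ is a combination of $f_1,\dots,f_K$ with coefficients in $[-1,1]$. Hence $\|Bv\|_\infty\le\sum_k\|Bf_k\|_\infty\le C\sqrt{\log n}$, and
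\[
\|\eta_i-Q_tQ_t'\eta_i\|_\infty\le\frac{1+2\mu}{2\varepsilon n}\Big(1+\frac C\varepsilon\Big)C\sqrt{\log n}.
\]
These vectors are the columns of $U_t-Q_tT_t$, and there are at most $K$ of them. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $T=q_i'\eta_i\in[0,1]$ and $w=\eta_i-Tq_i$. By Theorem \ref{main},
\[
1-T\le1-T^2=\|w\|^2\le n\|w\|_\infty^2=O_{a.s.}(n^{-1}\log n).
\]
The claim follows, because \eqref{flat} gives $\|\eta_i-q_i\|_\infty\le\|w\|_\infty+(1-T)\mu n^{-1/2}$.
\end{proof}

\begin{rmk}
In \cite{Liu} the eigenvalues are listed by decreasing modulus. In that order Weyl's inequality reads $\big||l_i|-|\lambda_i|\big|\le\|B\|$, so our proof applies unchanged whenever $l_i$ has the sign of $\lambda_i=\gamma_t$. The signs must be matched for convergence to be possible. If they differ, the identity $(l_i-\gamma_t)Q_t'\eta_i=Q_t'B\eta_i$ gives $\|Q_t'\eta_i\|\le1/3$, and the $l_\infty$ error is at least $n^{-1/2}/2$.
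\end{rmk}

\begin{rmk}
The entrywise expectation of $A$ is $\Omega+D$, with $D$ diagonal and bounded. The theorem also holds with the corresponding eigenvectors $\widetilde Q_t$ of this matrix in place of $Q_t$. Indeed, let $S=Q_t'\widetilde Q_t$. Lemma \ref{det} with $B=D$ shows that $R=\widetilde Q_t-Q_tS$ has entries $O(n^{-3/2})$. As $S$ is square, $\|I-SS'\|=\|I-S'S\|=\|R\|^2=O(n^{-2})$. So $\widetilde Q_t\widetilde Q_t'-Q_tQ_t'$ has entries $O(n^{-2})$, and the replacement changes $Q_tT_t$ by $O(n^{-3/2})$ in each entry.
\end{rmk}

\end{document}
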